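# Efficient Functional Factor Regression and the Scope of Root-$T$ Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study function-on-function regression for time series with infinite-dimensional regressors. Otto and Winter obtain a Gaussian limit at rate $\sqrt T$ when each slope lies in the range of a finite-rank cross-covariance operator. We weaken this hypothesis and improve the limit. Our estimator satisfies a $\sqrt T$ central limit theorem in the supremum norm on a strictly larger model and yields asymptotically exact simultaneous bands. For one regressor, the model covers every class, defined by bounds on principal component coefficients, on which any estimator achieves this rate. In the model of Otto and Winter, their limit process equals ours plus independent Gaussian noise, and the ratio of the integrated variances is unbounded. For independent data and for $\rho$-mixing Markov data, we prove that our estimator attains the semiparametric efficiency bound.

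## 1 Introduction

Many economic time series are series of curves, such as yield curves or daily electricity price profiles. Regressing one such series on others leads to slopes that are surfaces, and estimating them requires inverting a compact covariance operator. Regularized estimators therefore converge slowly, and the spectral cut-off estimator generally has no nondegenerate weak limit (Crambes and Mas, 2013). Dette and Tang (2024) obtain a limit process and confidence bands for a penalized estimator, at a nonparametric rate.

Otto and Winter (2025, Theorem 3) recover the parametric rate through a factor structure. Their functional factor regression (FFR) projects each regressor on the range of its cross-covariance operator with the response and then applies least squares. The revised paper (Otto and Winter, 2026) gives a functional central limit theorem in the supremum norm, long-run covariance estimation and simultaneous bands. To our knowledge, this is the strongest available result at rate $\sqrt T$.

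We improve this theorem in three respects.

1. **A larger model.** The slope need not lie in the range of the cross-covariance operator, and eigenvalues may be tied. Theorem 1 shows that, for one regressor and classes defined by coefficient bounds, no estimator can achieve the rate more generally.
2. **A smaller limit.** FFR does not use all the restrictions of its own model. Theorem 4 gives a central limit theorem and simultaneous bands for an estimator that does. Its asymptotic variance is never larger, and the gain can be arbitrarily large (Proposition 1).
3. **Optimality.** For independent and $\rho$-mixing Markov data, Theorem 5 shows that the new limit is the best possible for the whole surface. Neither Gaussianity nor homoskedasticity is assumed.

Our factor spaces are Krylov spaces, as in partial least squares (Helland, 1990; Delaigle and Hall, 2012). Our stopping rule is of the discrepancy type used by Babii et al. (2024). With one regressor, the model is the predictor envelope model of Cook et al. (2013), who show that a likelihood estimator can outperform partial least squares in finite dimensions. Functional envelopes are studied by Su et al. (2023) and Wu et al. (2025). The latter prove asymptotic normality for independent data when the slope lies in the span of a finite basis chosen in advance. Here no such basis is known.

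The variance reduction builds on regularized GMM with infinitely many moments (Carrasco and Florens, 2000; Carrasco et al., 2007) and on the instruments of Bierens (1982). Efficiency under conditional moment restrictions goes back to Chamberlain (1987) and, for Markov data, Carrasco and Florens (2014). For Markov chains see also Greenwood and Wefelmeyer (1995) and Müller et al. (2001). In our problem both the parameter and the restrictions are infinite-dimensional, and the covariance operator of the restrictions has no bounded inverse. The main difficulty is then to construct local alternatives that satisfy the model exactly. Lemma 3 does so.

**Notations**
Let $H=L^2([a,b])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $(f\otimes g)v=\langle g,v\rangle f$. Integral operators are identified with their kernels. We write $\|\cdot\|_{\mathcal S}$, $\|\cdot\|_{op}$ and $\|\cdot\|_{tr}$ for the Hilbert–Schmidt, operator and trace norms, $A^+$ for the Moore–Penrose inverse, and $\|\cdot\|_q$ for the $L^q$ norm of a random element.

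The Sobolev space $W$ has norm $\|f\|_W^2=\|f\|^2+\|f'\|^2$. The Hilbert space $W\otimes W$ has norm
$$\|k\|_W^2=\|k\|_{\mathcal S}^2+\|\partial_rk\|_{\mathcal S}^2+\|\partial_sk\|_{\mathcal S}^2+\|\partial_r\partial_sk\|_{\mathcal S}^2$$
and embeds continuously in $C([a,b]^2)$. The same symbol is used for vectors and block kernels, with discrete coordinates left undifferentiated. Products, adjoints and projections of integral operators refer to $L^2$. Derivatives of maps between kernel spaces, and covariance operators of random kernels, refer to $\|\cdot\|_W$.

## 2 Function-on-function regression problem

Let $w_t\in\mathbb R^N$ have first entry one, and consider
$$Y_t(r)=w_t'\alpha(r)+\sum_{j=1}^J\int_a^b\beta_j(r,s)X_{jt}(s)\,ds+u_t(r).\tag{1}$$
Put $x_t=(w_t,X_{1t},\dots,X_{Jt})$ and $\beta=(\beta_1,\dots,\beta_J)$, and abbreviate (1) as $Y_t=\theta x_t+u_t$. The observations $V_t=(Y_t,x_t)$ are covariance stationary.

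**Assumption 1 (Exogeneity).** $E[u_t\mid x_t,V_{t-1},V_{t-2},\dots]=0$.

Let $\Gamma$ be the covariance operator of $x_t$, with blocks $\Gamma_{ji}=\mathrm{Cov}(X_{jt},X_{it})$ and $\Gamma_{jw}=\mathrm{Cov}(X_{jt},w_t)$. Let $C_j=\mathrm{Cov}(X_{jt},Y_t)$, $\Sigma_{xx}=E[x_t\otimes x_t]$ and $\Sigma_{Yx}=E[Y_t\otimes x_t]$.

Assumption 3.1 and Lemma 3.1 of Otto and Winter (2026) provide a decomposition
$$X_{jt}=\mu_j+F_{jt}'\Psi_j+X_{jt}^\dagger\tag{2}$$
with the following properties:

- The finitely many orthonormal loadings $\Psi_j$ span $\mathrm{Im}(C_j)$, which contains $\mathrm{Im}(\beta_j^*)$.
- $X_{jt}^\dagger$ is uncorrelated with $Y_t$, $u_t$, $w_t$, all $F_{it}$ and all $\beta_iX_{it}$.
- $(w_t,F_{1t},\dots,F_{Jt})$ has a positive definite second moment matrix.

They also require the positive eigenvalues of $C_jC_j^*$ to be distinct. The case $J=N=1$ shows where there is room for improvement.

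### 2.1 Slopes outside the range of the cross-covariance operator

Let $\beta=e\otimes v$, so that $C_1=\Gamma_{11}v\otimes e$. FFR then converges to a multiple of $e\otimes\Gamma_{11}v$. It is inconsistent as soon as $v$ combines two principal components with different eigenvalues. In that example, however, $v$ lies in the span of $\Gamma_{11}v$ and $\Gamma_{11}^2v$, which can be estimated at rate $\sqrt T$.

With smooth independent Gaussian curves, the example satisfies the assumptions of Otto and Winter (2025): take as factor component the linear projection of $X_{1t}$ on $\langle X_{1t},v\rangle$. Their Lemma 1(c) thus needs an additional condition, which the revision supplies. We compare with the revision throughout.

### 2.2 Unused moment restrictions

If (2) holds, then $\Gamma_{11}$ maps $\mathrm{Im}(C_1)$ into itself. The factor space is therefore determined by the cross-covariance and is also an invariant subspace of the regressor covariance. FFR uses only the first fact. The second supplies infinitely many overidentifying restrictions, and Assumption 1 supplies more.

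## 3 Functional factor regression of finite depth

Suppose that every $C_j$ has finite rank. Define
$$D_j^{(1)}=C_jC_j^*,\qquad D_j^{(m+1)}=D_j^{(m)}+\Gamma_{jw}\Gamma_{jw}^*+\sum_{i=1}^J\Gamma_{ji}D_i^{(m)}\Gamma_{ij}.$$
The finite-dimensional spaces $S_j^{(m)}=\mathrm{Im}(D_j^{(m)})$ satisfy
$$S_j^{(m+1)}=S_j^{(m)}+\mathrm{Im}(\Gamma_{jw})+\sum_i\Gamma_{ji}S_i^{(m)}.\tag{3}$$
We omit $m$ when it is clear. Let $P_j$ be the projection on $S_j$, let $\Pi_S=\mathrm{diag}(I_N,P_1,\dots,P_J)$, and call $\varepsilon_{jt}=(I-P_j)(X_{jt}-EX_{jt})$ the remainder.

**Assumption 2 (Identification).** Every $C_j$ has finite rank, and for some $m$:

- (a) $\mathrm{Im}(\beta_j^*)\subseteq S_j$ for all $j$;
- (b) every $\varepsilon_{jt}$ is uncorrelated with $w_t$ and with all $\beta_iX_{it}$;
- (c) $\Sigma_{xx}$ is positive definite on $\mathrm{Im}(\Pi_S)$.

We call the smallest such $m$ the *depth* $m_0$. It is unknown.

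The factor directions whose scores are uncorrelated with all remainders form the space
$$R_j=\{v\in S_j:\Gamma_{ij}v\in S_i\text{ for all }i\}.$$
The projection $P_j^R$ on $R_j$ equals $P_j$ minus the projection on the range of
$$\Lambda_j=\sum_iP_j\Gamma_{ji}(I-P_i)\Gamma_{ij}P_j.$$
Put $\Pi_R=\mathrm{diag}(I_N,P_1^R,\dots,P_J^R)$, $K_j=\mathrm{rank}(D_j)$ and $K_j'=\mathrm{rank}(\Lambda_j)$.

**Lemma 1.** *Let Assumption 1 hold.*

- *(a) The model (2) has depth one. Conversely, every model of depth one admits a decomposition with the first two properties listed after (2).*
- *(b) If Assumption 2(a) holds at $m$, then 2(a) and 2(b) hold at $m+1$.*
- *(c) For $J=N=1$, Assumption 2 holds if and only if $\mathrm{Im}(\beta^*)$ lies in the span of finitely many eigenfunctions of $\Gamma_{11}$ with positive eigenvalues. In that case $R_1=S_1$ at $m_0$.*
- *(d) Let $\Sigma_{xx}$ be injective, and let $\Gamma_{X\cdot w}$ be the covariance operator of $(X_{1t},\dots,X_{Jt})$ after partialling out $w_t$. Assumption 2 holds if $\mathrm{Im}(\beta^*)$ lies in the span of finitely many eigenfunctions of $\Gamma_{X\cdot w}$.*

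No decay condition, however fast, can replace the finiteness in part (c).

**Theorem 1 (Scope).** *Let $J=N=1$, and let $(X_{1t},u_t)$ be i.i.d. in $W^2$ with a fixed law. Suppose that $E\|X_{1t}\|_W^\nu<\infty$ for some $\nu>4$, that $\Gamma_{11}$ is injective with eigenpairs $(\kappa_k,\phi_k)$, and that $u_t$ is nonzero, centered Gaussian and independent of $X_{1t}$. For numbers $\bar c_k\ge0$, let*
$$\mathcal B=\{\beta\in W\otimes W:\|\beta\phi_k\|\le\bar c_k\text{ for all }k\}.$$
*The following are equivalent:*

- *(a) Some estimator $\bar\beta$ satisfies $\|\bar\beta-\beta\|_{\mathcal S}=\mathcal O_P(T^{-1/2})$ at every $\beta\in\mathcal B$.*
- *(b) Only finitely many $\bar c_k$ are positive.*
- *(c) Assumption 2 holds at every $\beta\in\mathcal B$.*

We next collect the restrictions of the model. Fix a lag order $p\ge0$, let the sample be $V_{1-p},\dots,V_T$, and put $\mathcal X_t=(x_t,V_{t-1},\dots,V_{t-p})$. For a dense sequence $(v_l)$ in the Hilbert space containing $\mathcal X_t$, define the instruments
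$$z_t=(x_t,\zeta_t),\qquad\zeta_t=\big(l^{-1}\cos\langle v_l,\mathcal X_t\rangle,\ l^{-1}\sin\langle v_l,\mathcal X_t\rangle\big)_{l\ge1}\in\ell^2.\tag{4}$$
Except in Theorem 5, one may also take $\zeta_t=0$. For each $m$, set
$$\theta^{(m)}=\Sigma_{Yx}(\Pi_S\Sigma_{xx}\Pi_S)^+,$$
$$g^{(m)}=\Big(E[(Y_t-\theta^{(m)}x_t)\otimes z_t],\ \ (I-\Pi_S)\Gamma\Pi_R,\ \ \theta^{(m)}(I-\Pi_R)\Big).\tag{5}$$

**Lemma 2.** *Under Assumptions 1 and 2, $\theta^{(m)}=\theta$ and $g^{(m)}=0$ at every $m$ satisfying 2(a)–(c). For $m<m_0$, $g^{(m)}\ne0$.*

Since $w_t$ contains an intercept, all these objects are functions of $\Sigma=E\xi_t$, where $\xi_t=V_t\otimes(V_t,\zeta_t)$.

**Assumption 3 (Estimation).**

- (a) For some $\nu>4$ and $\varphi>\nu/(\nu-4)$, we have $\sup_tE\|V_t\|_W^\nu<\infty$, and the strong mixing coefficients of $(V_t)$ at lag $n$ are $\mathcal O(n^{-\varphi})$.
- (b) The process $(\xi_t)$ is covariance stationary.

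Part (b) holds under strict stationarity, and under fourth-order stationarity if $\zeta_t=0$. Lipschitz curves belong to $W$. Hence, for $\zeta_t=0$, Assumptions 1–3 follow from Assumptions 3.1 and 4.1 of Otto and Winter (2026).

## 4 Estimation

We first estimate the factor spaces and apply least squares. We then subtract the part of the estimation error that can be predicted from the sample version of (5). All proofs are in the Appendix.

### 4.1 Primitives

Let $\widehat\Sigma=T^{-1}\sum_t\xi_t$ and $Z_T=\sqrt T(\widehat\Sigma-\Sigma)$. These belong to the separable Hilbert space $\mathcal E$ of block kernels that have finite $W$-norm and a symmetric $V\otimes V$ block.

Following Carlstein (1986), form $n_T=\lfloor T/\ell_T\rfloor$ consecutive blocks $I_i$ of length $\ell_T$, and put
$$\widehat\Xi_i=\ell_T^{-1/2}\sum_{t\in I_i}(\xi_t-\widehat\Sigma),\qquad\widehat\Omega=\frac1{n_T}\sum_{i=1}^{n_T}\widehat\Xi_i\otimes\widehat\Xi_i.$$
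With $c=\min\{\varphi(1-4/\nu)-1,\ 1/2-2/\nu\}$, we require throughout that the block length, a ridge parameter $\rho_T>0$ and a threshold $\tau_T$ satisfy
$$e_T:=\ell_T^{-c}+\ell_Tn_T^{-c}=o(\rho_T^2),\qquad\rho_T\to0,\qquad\tau_T\to0,\qquad\sqrt T\tau_T\to\infty.\tag{6}$$
The choice $\ell_T=\lceil\exp\sqrt{\log T}\,\rceil$, $\rho_T=1/\log T$, $\tau_T=T^{-1/2}\log T$ works for all $\nu$ and $\varphi$.

For $\Sigma'\in\mathcal E$, define $\Pi_S(\Sigma')$, $\Pi_R(\Sigma')$, $\theta^{(m)}(\Sigma')$ and $g^{(m)}(\Sigma')$ by the formulas of Section 3 with the ranks held fixed. That is, use the $K_j$ leading eigenfunctions of $D_j(\Sigma')$ and the $K_j'$ leading eigenfunctions of $\Lambda_j(\Sigma')$.

**Theorem 2 (Primitives).** *Under Assumptions 1–3:*

- *(a) $Z_T\Rightarrow Z$ in $\mathcal E$, where $Z$ is centered Gaussian with covariance operator $\Omega$, and $\|\mathrm{Cov}(Z_T)-\Omega\|_{tr}=\mathcal O(T^{-c})$.*
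- *(b) $\|\widehat\Omega-\Omega\|_{op}=\mathcal O_P(e_T)$ and $\|\widehat\Omega-\Omega\|_{tr}=o_P(1)$.*
- *(c) For $m\le m_0$, the four fixed-rank maps are infinitely Fréchet differentiable near $\Sigma$ with respect to the $W$-norms.*

### 4.2 Number of factors and depth

For $m=1,2,\dots$, compute the objects of Section 3 from $\widehat\Sigma$. In doing so, take $\widehat K_j$ and then $\widehat K_j'$ to be the numbers of eigenvalues of $\widehat D_j$ and $\widehat\Lambda_j$ above $\tau_T$. Let
$$\widehat m=\min\{m\le T:\|\widehat g^{(m)}\|_W\le\tau_T\},$$
with $\widehat m=1$ if the set is empty.

**Theorem 3 (Number of factors).** *Under Assumptions 1–3, with probability tending to one, $\widehat m=m_0$ and all ranks at depths $m\le m_0$ are selected correctly.*

### 4.3 Corrected least squares estimator

Let $\widehat\beta$ be the slope part of $\widehat\theta^{(\widehat m)}$, and let $\widehat g=\widehat g^{(\widehat m)}$. Thus $\widehat\beta$ comes from least squares on $w_t$ and the estimated factors. If $m_0=1$, it equals the FFR estimator with probability tending to one.

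Let $A_\beta$ and $A_g$ be the derivatives at $\Sigma$ of the slope part of $\theta^{(m_0)}(\cdot)$ and of $g^{(m_0)}(\cdot)$. Let $\widehat A_\beta$ and $\widehat A_g$ be the derivatives at $\widehat\Sigma$ for the selected depth and ranks, set to zero if they do not exist. Write $\Omega_{\beta g}=A_\beta\Omega A_g^*$ and $\widehat\Omega_{\beta g}=\widehat A_\beta\widehat\Omega\widehat A_g^*$, and likewise for the other blocks. Our estimator is
$$\widetilde\beta=\widehat\beta-\widehat L\,\widehat g,\qquad\widehat L=\widehat\Omega_{\beta g}(\widehat\Omega_{gg}+\rho_TI)^{-1}.\tag{7}$$

For inference, draw standard normal variables $\mathcal N_i$, independent of each other and of the data, and put
$$\mathbb G^\#=n_T^{-1/2}\sum_i\mathcal N_i\,(\widehat A_\beta-\widehat L\widehat A_g)\widehat\Xi_i.\tag{8}$$
Let $\widehat\sigma_j^2(r,s)$ be the variance of $\mathbb G_j^\#(r,s)$ given the data. Finally, define
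$$\mathbb G=A_\beta Z,\qquad\mathbb M=A_gZ,\qquad\mathbb G^\circ=\mathbb G-E[\mathbb G\mid\mathbb M],\qquad\sigma_j^2(r,s)=\mathrm{Var}\,\mathbb G_j^\circ(r,s).$$

**Theorem 4 (Corrected least squares).** *Let Assumptions 1–3 hold.*

*(a) Jointly in $(W\otimes W)^J$, and hence in the supremum norm,*
$$\sqrt T(\widehat\beta-\beta)\Rightarrow\mathbb G,\qquad\sqrt T(\widetilde\beta-\beta)\Rightarrow\mathbb G^\circ.$$
*The processes $\mathbb G^\circ$ and $\mathbb G-\mathbb G^\circ$ are centered Gaussian and independent.*

*(b) $\|\widehat\sigma_j-\sigma_j\|_\infty=o_P(1)$. If $\sigma_j>0$ on $[a,b]^2$, then $\sqrt T(\widetilde\beta_j-\beta_j)/\widehat\sigma_j\Rightarrow\mathbb G_j^\circ/\sigma_j$ in $C([a,b]^2)$.*

*(c) Let $\widehat\omega$ be uniformly consistent for a continuous weight $\omega>0$. For $\gamma\in(0,1)$, let $\widehat{cv}$ be the conditional $(1-\gamma)$-quantile of $\|\mathbb G_j^\#/\widehat\omega\|_\infty$. If $\sigma_j\not\equiv0$, then*
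$$\Pr\Big(|\widetilde\beta_j(r,s)-\beta_j(r,s)|\le\widehat{cv}\,\widehat\omega(r,s)/\sqrt T\ \text{ for all }r,s\Big)\to1-\gamma.$$
*The probability limit of $\widehat{cv}$ is at most the $(1-\gamma)$-quantile of $\|\mathbb G_j/\omega\|_\infty$.*

In the model of Otto and Winter, $\mathbb G$ is the FFR limit. Every continuous linear functional of $\widetilde\beta$ therefore has asymptotic variance at most that of FFR. For any common weight, our band is asymptotically no wider.

### 4.4 Efficiency bound

**Assumption 4 (Efficiency).** The instruments are those in (4), and:

- (a) $(V_t)$ is a strictly stationary, $\rho$-mixing Markov process of order at most $p$;
- (b) either $m_0=1$, or $R_j=S_j$ at $m_0$ for all $j$.

Part (a) includes independent data and strongly mixing Gaussian autoregressions. By Lemma 1, part (b) covers the whole model of Otto and Winter, and every depth when $J=N=1$.

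Let $\mathsf P$ be the true law. The model $\mathcal P$ consists of all strictly stationary laws that satisfy Assumptions 1 and 3, and Assumption 2 at $m=m_0$, with the same $K_j$ and $K_j'$ as $\mathsf P$ at that depth. Nothing else is treated as known. In particular, regressors may be lagged responses, but $\mathcal P$ does not impose such identities.

Put $U_t=(V_t,\dots,V_{t-p})$. Let $\mathcal D$ be the Hilbert space of square-integrable functions $h(U_t)$ with $E[h(U_t)\mid V_{t-1},\dots,V_{t-p}]=0$. A sequence $\mathsf P_T\in\mathcal P$ is *local with score* $h\in\mathcal D$ if it satisfies Assumption 3(a) with exponents and constants independent of $T$, and if the likelihood ratio of the sample satisfies
$$\log\frac{d\mathsf P_T}{d\mathsf P}=\frac1{\sqrt T}\sum_{t=1}^Th(U_t)-\frac12\|h\|_2^2+o_{\mathsf P}(1).\tag{9}$$
An estimator $\bar\beta$ is *regular* if $\sqrt T(\bar\beta-\beta(\mathsf P_T))$ has the same weak limit in $C([a,b]^2)^J$ along all local sequences.

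**Theorem 5 (Efficiency).** *Let Assumptions 1–4 hold.*

*(a) The estimator $\widetilde\beta$ is regular. The limit of every regular estimator is distributed as $\mathbb G^\circ$ plus an independent random element.*

*(b) For every estimator $\bar\beta$ and every bounded, continuous, nondecreasing loss $\mathsf l\ge0$,*
$$\sup_{\mathcal I}\ \liminf_{T\to\infty}\ \max_{(\mathsf P_T)\in\mathcal I}E_{\mathsf P_T}\,\mathsf l\big(\sqrt T\|\bar\beta-\beta(\mathsf P_T)\|_\infty\big)\ge E\,\mathsf l(\|\mathbb G^\circ\|_\infty),$$
*where $\mathcal I$ ranges over finite sets of local sequences. Equality holds for $\widetilde\beta$.*

### 4.5 Practical implementation

**Step 1: Select the factors.** Increase $m$ until the rule of Section 4.2 stops, and compute $\widehat\beta$ and $\widehat g$.

**Step 2: Linearize.** Compute $\mathsf b_i=\widehat A_\beta\widehat\Xi_i$ and $\mathsf g_i=\widehat A_g\widehat\Xi_i$ by the chain rule. If $P$ projects on the leading eigenfunctions $\psi_1,\dots,\psi_K$ of $D$, with eigenvalues $\lambda_l$, its derivative in direction $\dot D$ is
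$$\dot P=\Upsilon+\Upsilon^*,\qquad\Upsilon=\sum_{l\le K}\big[(\lambda_lI-D)^+(I-P)\dot D\psi_l\big]\otimes\psi_l.\tag{10}$$

**Step 3: Correct.** Let $\mathsf K$ be the Gram matrix of the $\mathsf g_i$. Solve the $n_T\times n_T$ system $(\mathsf K+n_T\rho_TI)\mathsf a=(\langle\mathsf g_i,\widehat g\rangle_W)_i$. Then $\widetilde\beta=\widehat\beta-\sum_i\mathsf a_i\mathsf b_i$.

**Step 4: Construct bands.** Simulate (8), with $\widehat\omega=1$ or, if $\sigma_j>0$, with $\widehat\omega=\widehat\sigma_j$.

## 5 Size of the efficiency gain

Let $J=N=1$, let the data be i.i.d., and let Assumptions 1–3 hold with $m_0=1$ and $K=K_1\ge1$. Write
$$X_{1t}-EX_{1t}=F_t'\Psi+\varepsilon_t,\qquad\varepsilon_t=\sum_k\varepsilon_{kt}\phi_k.$$
Here $\Psi$ collects orthonormal eigenfunctions of $D_1$ spanning $S_1$, and $(\kappa_k,\phi_k)$ are the eigenpairs of $\mathrm{Cov}(\varepsilon_t)$ with $\kappa_k>0$.

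**Proposition 1.** *Suppose that $\varepsilon_t$ is nonzero and independent of $(F_t,u_t)$.*

*(a) If the $\kappa_k$ take at least two values, then $E\|\mathbb G^\circ\|_{\mathcal S}^2<E\|\mathbb G\|_{\mathcal S}^2$.*

*(b) Let $K=1$, $\mathrm{Var}(F_t)=1$ and $\beta=\beta_0\,e\otimes\psi_1$ with $\|e\|=1$. Suppose that $\varsigma^2=E\langle u_t,e\rangle^2/\beta_0^2>0$. Then*
$$\mathrm{Var}\langle e,\mathbb G\phi_k\rangle\ \ge\ \Big\{1+\Big(\frac{\kappa_k}{\varsigma}-(1-\kappa_k)\varsigma\Big)^2\Big\}\,\mathrm{Var}\langle e,\mathbb G^\circ\phi_k\rangle.$$

*(c) In the setting of (b), multiply $u_t$ by a constant tending to zero. Then $E\|\mathbb G\|_{\mathcal S}^2\to\beta_0^2\sum_k\kappa_k>0$, whereas $E\|\mathbb G^\circ\|_{\mathcal S}^2\to0$.*

By (a), FFR is inefficient in this setting whenever the regressor is infinite-dimensional. To read (b), let $R^2=1/(1+\varsigma^2)$ be the explained share of the variance of $\langle Y_t,e\rangle$. The factor in braces equals $1/(1-R^2)$ at $\kappa_k=1$ and tends to $1/R^2$ as $\kappa_k\to0$. Large gains thus occur with both strong and weak signals. By (c), the gain is unbounded for the entire surface as well.

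## 6 Conclusion

Inference at rate $\sqrt T$ extends beyond slopes in the range of the cross-covariance operator. The restrictions that deliver the rate also reduce the variance, and under Assumption 4 the resulting limit is optimal.

Like those of Otto and Winter, our limit theorems treat the number of factors as fixed and are not uniform over factors of vanishing strength. We prove the variance reduction under strong mixing, but its optimality only under Assumption 4. Finite-sample tuning is not studied here.

## A Appendix

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1(a).** Under (2), Assumption 2(a) holds at $m=1$, and $\varepsilon_{jt}=(I-P_j)X_{jt}^\dagger$ gives 2(b). The centered scores of $X_{jt}$ on $\Psi_j$ equal $F_{jt}$ plus terms orthogonal to $w_t$ and to all $F_{it}$. Replacing factors by scores thus adds a positive semidefinite matrix to the second moment matrix, which gives 2(c).

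Conversely, let $\mathcal V\subseteq L^2(\mathsf P)$ be the closed span of all $\langle\varepsilon_{it},v\rangle$. Define $F_{jt}$ as the centered scores minus their projection on $\mathcal V$. All coordinates of $X_{jt}^\dagger$ then lie in $\mathcal V$. The variables $w_t$, $u_t$, $F_{it}$ and $\beta_iX_{it}$ are orthogonal to $\mathcal V$, and hence so is $Y_t$.

**Lemma 1(b).** Assumption 2(b) says that $\Gamma_{jw}$ and all $\Gamma_{ji}\beta_i^*$ have range in $S_j$. Apply (3).

**Lemma 1(c).** Put $B=\mathrm{Im}(\beta^*)$ and $B_m=B+\Gamma_{11}B+\dots+\Gamma_{11}^{m-1}B$. Since $C_1=\Gamma_{11}\beta^*$, we have $S_1^{(m)}=\Gamma_{11}B_m$.

If $B\subseteq S_1^{(m)}$, then $B_m\subseteq\Gamma_{11}B_m$, and comparing dimensions gives equality. Thus $\Gamma_{11}$ maps $S_1^{(m)}$ bijectively onto itself. This space is therefore spanned by eigenfunctions with positive eigenvalues. Assumptions 2(b) and 2(c) follow, as does $R_1=S_1$.

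Conversely, let $B$ lie in the span of finitely many such eigenfunctions. Choose a polynomial $\pi$ with $\kappa\pi(\kappa)=1$ at their eigenvalues. Then $\beta^*=\pi(\Gamma_{11})C_1$, so $B\subseteq S_1^{(1+\deg\pi)}$.

**Lemma 1(d).** The slope has finite rank, and hence so does each $C_j$. Put $S^{(m)}=\prod_jS_j^{(m)}$. The operator $\Gamma_{X\cdot w}\beta^*$ differs from the stacked $C_j$ by an operator with range in $\prod_j\mathrm{Im}(\Gamma_{jw})$. Its range thus lies in $S^{(2)}$. By (3), $\Gamma_{X\cdot w}S^{(m)}\subseteq S^{(m+1)}$. The same polynomial argument gives 2(a) for some $m$. Part (b) gives 2(b) at $m+1$, and injectivity gives 2(c). ∎

**Lemma 2.** Exogeneity gives $\Sigma_{Yx}=\theta\Sigma_{xx}$. By 2(a), $\theta=\theta\Pi_S$, so 2(c) yields $\theta^{(m)}=\theta$. The first block of (5) then vanishes by exogeneity. The second vanishes by 2(b) and the definition of $R_j$. The third vanishes because 2(a) and 2(b) give $\mathrm{Im}(\beta_j^*)\subseteq R_j$.

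Suppose that $g^{(m)}=0$ with $m<m_0$. The first block gives $(\theta-\theta^{(m)})\Sigma_{xx}=0$. The spaces (3) are nested, so 2(c) at $m_0$ implies both $\theta^{(m)}=\theta$ and 2(c) at $m$. The other two blocks now give 2(a) and 2(b) at $m$, contradicting minimality. ∎

### A.2 Proof of Theorem 1

Lemma 1(c) gives (b)⇒(c). Theorem 4, whose proof does not use the present result, gives (c)⇒(a). For (a)⇒(b) we use random signs, as in the individual lower bounds of Györfi et al. (2002, Chapter 3).

Suppose that $I=\{k:\bar c_k>0\}$ is infinite. Let $e\in W$ be a unit eigenfunction of $\mathrm{Cov}(u_t)$ with eigenvalue $\sigma^2>0$. For $k\in I$, choose $c_k\in(0,\bar c_k]$ such that $\sum_kc_k\|\phi_k\|_W<\infty$ and $T_k=\sigma^2/(\kappa_kc_k^2)$ is an integer. For $\mathsf s\in\{-1,1\}^I$, put
$$\beta_{\mathsf s}=e\otimes\sum_{k\in I}\mathsf s_kc_k\phi_k\in\mathcal B.$$

At sample size $T_k$, changing $\mathsf s_k$ gives Kullback–Leibler divergence $T_k(2c_k)^2\kappa_k/(2\sigma^2)=2$. The two error probabilities of any test therefore sum to at least $\exp(-2)/2$ (Tsybakov, 2009, Lemma 2.6). Apply this to the test based on the sign of $\langle e,\bar\beta\phi_k\rangle$. It follows that
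$$p_k(\mathsf s)=\Pr\nolimits_{\mathsf s}\big(\|\bar\beta_{T_k}-\beta_{\mathsf s}\|_{\mathcal S}\ge c_k\big)$$
has mean at least $\exp(-2)/4$ under independent uniform signs.

By the reverse Fatou lemma, $\limsup_kp_k(\mathsf s)\ge\exp(-2)/4$ for some fixed $\mathsf s$. Since $\sqrt{T_k}\,c_k=\sigma/\sqrt{\kappa_k}\to\infty$, (a) fails at $\beta_{\mathsf s}$. ∎

### A.3 Proofs of Theorems 2 and 3

**Theorem 2(a).** The $\xi_t$ are bounded in $L^q$ for $q=\nu/2>2$. Centered Hilbert space variables $y,y'$ with strong mixing coefficient $\bar\alpha$ satisfy
$$|E\langle y,y'\rangle|\lesssim\bar\alpha^{1-2/q}\|y\|_q\|y'\|_q\tag{11}$$
(Dehling and Philipp, 1982, Lemma 2.2). Applying (11) to $y$ and $Ay'$ for all contractions $A$ gives the same bound for $\|E[y\otimes y']\|_{tr}$.

The lag-$n$ autocovariance of $\xi_t$ thus has trace norm $\mathcal O(|n|^{-1-c})$. Let $\Omega$ be the sum of these operators over all lags. Then
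$$\|\mathrm{Cov}(Z_T)-\Omega\|_{tr}\lesssim\sum_{n\ge1}\min(1,n/T)\,n^{-1-c}\lesssim T^{-c}.$$
Consequently the second moments of the tails of $Z_T$ in an orthonormal basis are uniformly small, which gives tightness.

Each scalar projection of $\xi_t$ is bounded in $L^q$, its mixing coefficients are summable to the power $1-2/q$, and the variance of its normalized sum converges. Herrndorf's (1984) central limit theorem applies when the limit variance is positive. The case of zero variance is trivial.

**Theorem 2(b).** Let $\Xi_i$ be the block sums centered at $\Sigma$, and put $y_i=\Xi_i\otimes\Xi_i$. By (a), $\|Ey_i-\Omega\|_{tr}\lesssim\ell_T^{-c}$. Minkowski's inequality gives $E\|y_i/\ell_T\|_{\mathcal S}^{q/2}\lesssim1$.

Split $y_i$ according to whether its norm exceeds $\ell_Tn_T^{1/q}$. The large part has expected norm $\mathcal O(\ell_Tn_T^{1/q-1/2})$. By (11), the centered average of the bounded parts has $L^2$ norm of the same order. Centering at $\widehat\Sigma$ instead of $\Sigma$ changes the average by $\mathcal O_P(n_T^{-1/2})$ in trace norm. Hence $\|\widehat\Omega-\Omega\|_{\mathcal S}=\mathcal O_P(e_T)$.

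The same argument for $\mathrm{tr}(y_i)$ shows that the traces converge. For positive operators, norm convergence and convergence of traces imply trace norm convergence (Simon, 2005, Theorem 2.20).

**Theorem 2(c).** For a bounded operator $A$ on $L^2$, derivatives of the kernel $k_1Ak_2$ fall on the first argument of $k_1$ and the second argument of $k_2$. Therefore
$$\|k_1Ak_2\|_W\le\|k_1\|_W\|A\|_{op}\|k_2\|_W.\tag{12}$$
In particular, $\Gamma$ and the $D_j^{(m)}$ are continuous polynomials in $\Sigma$.

Let $D_0$ be positive semidefinite of rank $K$, with finite $W$-norm. Take a contour that encloses its positive eigenvalues but not zero. For self-adjoint $D$ near $D_0$, put
$$\Phi_i(D)=D\Big[\frac1{2\pi\mathrm i}\oint z^{-i}(zI-D)^{-1}dz\Big]D.$$
Then $\Phi_2(D)$ is the projection on the $K$ leading eigenfunctions, and $\Phi_3(D)=D^+$ if $D$ has rank $K$. The bracket is analytic in $D$ in operator norm. By (12), both maps are smooth in the $W$-norm.

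Apply this successively to $D_j$, $\Lambda_j$ and $\Pi_S\Sigma_{xx}\Pi_S$. The last operator has constant rank $N+\sum_jK_j$ near $\Sigma$ by Assumption 2(c). ∎

**Theorem 3.** For $m\le m_0$, Weyl's inequality shows that the eigenvalues of $\widehat D_j$ and $D_j$ differ uniformly by $\mathcal O_P(T^{-1/2})$. By (6), $\widehat K_j=K_j$ with probability tending to one. On this event, Theorem 2(c) allows the same argument for $\widehat\Lambda_j$. It then gives $\widehat g^{(m)}=g^{(m)}+\mathcal O_P(T^{-1/2})$. Lemma 2 and (6) complete the proof. ∎

### A.4 Proof of Theorem 4

**Part (a).** Theorems 2 and 3, Lemma 2 and Taylor's formula give
$$\sqrt T(\widehat\beta-\beta)=A_\beta Z_T+\mathcal O_P(T^{-1/2}),\qquad\sqrt T\,\widehat g=A_gZ_T+\mathcal O_P(T^{-1/2}).$$
The estimated derivatives have error $\mathcal O_P(T^{-1/2})$. The estimated covariance blocks therefore have error $\mathcal O_P(e_T)$ in operator norm.

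Put $L_\rho=\Omega_{\beta g}(\Omega_{gg}+\rho I)^{-1}$. Then $\|L_\rho\|_{op}\lesssim1/\rho$, and the resolvent identity gives
$$\|\widehat L-L_{\rho_T}\|_{op}=\mathcal O_P(e_T/\rho_T^2)=o_P(1).\tag{13}$$
It follows that
$$\sqrt T(\widetilde\beta-\beta)=(A_\beta-L_{\rho_T}A_g)Z_T+o_P(1).\tag{14}$$

Let $\lambda_k$ be the positive eigenvalues of $\Omega_{gg}$, and let $\gamma_k$ be the corresponding standardized scores of $\mathbb M$. They are independent standard normal variables, and
$$E[\mathbb G\mid\mathbb M]=\sum_kE[\mathbb G\gamma_k]\gamma_k,\qquad L_\rho\mathbb M=\sum_k\frac{\lambda_k}{\lambda_k+\rho}E[\mathbb G\gamma_k]\gamma_k.$$
Since $\sum_k\|E[\mathbb G\gamma_k]\|_W^2\le E\|\mathbb G\|_W^2$, we have $L_\rho\mathbb M\to E[\mathbb G\mid\mathbb M]$ in mean square as $\rho\to0$.

For fixed $\rho$, Theorem 2(a) gives
$$E\|(L_{\rho_T}-L_\rho)A_gZ_T\|_W^2\le E\|(L_{\rho_T}-L_\rho)\mathbb M\|_W^2+\mathcal O(\rho_T^{-2}T^{-c}).$$
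By (6), the right side vanishes as first $T\to\infty$ and then $\rho\to0$. Also $(A_\beta-L_\rho A_g)Z_T\Rightarrow\mathbb G-L_\rho\mathbb M$ for fixed $\rho$. The approximation theorem (Billingsley, 1999, Theorem 3.2) shows that (14) converges to $\mathbb G^\circ$. The convergence is joint with any sequence that converges jointly with $Z_T$.

The Gaussian residual $\mathbb G^\circ$ is independent of $\mathbb M$, and hence of $\mathbb G-\mathbb G^\circ$.

**Part (b).** By (7), the conditional covariance of $\mathbb G^\#$ is
$$\widehat\Omega^\circ=\widehat\Omega_{\beta\beta}-\widehat L\widehat\Omega_{g\beta}-\rho_T\widehat L\widehat L^*\preceq\widehat\Omega_{\beta\beta}.\tag{15}$$
The same formula without hats gives the covariance of $\mathbb G-L_{\rho_T}\mathbb M$. By (13), the two differ by $o_P(1)$ in operator norm. Thus $\widehat\Omega^\circ\to\mathrm{Cov}(\mathbb G^\circ)$ in that norm, in probability. Point evaluations are uniformly bounded functionals on $W\otimes W$, so $\widehat\sigma_j$ is uniformly consistent. Slutsky's lemma gives the second claim.

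**Part (c).** We argue along subsequences on which the convergences hold almost surely. By Theorem 2(b), $\widehat\Omega_{\beta\beta}$ converges in trace norm. The domination in (15) therefore makes the conditional laws of $\mathbb G^\#$ tight, and by (b) they converge to the law of $\mathbb G^\circ$.

The supremum norm of a nonzero continuous centered Gaussian process on a compact set has a continuous distribution function, strictly increasing on $[0,\infty)$ (Gaenssler et al., 2007). Hence $\widehat{cv}$ converges to the quantile of $\|\mathbb G_j^\circ/\omega\|_\infty$, and coverage follows from (a).

Finally, shifting a centered Gaussian element cannot increase the probability of a symmetric convex set (Anderson, 1955). Conditioning on $\mathbb G-\mathbb G^\circ$ gives the comparison of quantiles. ∎

### A.5 Proof of Theorem 5

All maps are taken at depth $m_0$. Unmarked expectations and norms refer to $\mathsf P$.

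**Scores.** Let $Q$ be the transition operator of the Markov chain $(U_t)$. By $\rho$-mixing and submultiplicativity, $Q^n-E$ decays geometrically in operator norm on $L^2$. By Riesz–Thorin interpolation, the same holds on every $L^q$ with $1<q<\infty$. Thus $\mathcal R=\sum_{n\ge0}(Q^n-E)$ and its adjoint are bounded on these spaces.

For $v\in\mathcal E$, put $\phi(U_t)=\langle v,\xi_t-\Sigma\rangle_W$ and $h_v(U_t)=\mathcal R\phi(U_t)-Q\mathcal R\phi(U_{t-1})$. Then $h_v\in\mathcal D$, and telescoping gives
$$\langle v,Z_T\rangle_W=T^{-1/2}\sum_th_v(U_t)+o_P(1).$$
By the central limit theorem for stationary ergodic martingale differences, $Z_T$ and finitely many sums $T^{-1/2}\sum_th(U_t)$ converge jointly to $Z$ and variables $Z_h$. Here $(Z_h)_{h\in\mathcal D}$ is an isonormal process, and $\langle v,Z\rangle_W=Z_{h_v}$. Moreover,
$$\dot\Sigma_h:=E[Z\,Z_h]=E[\xi_t\,\mathcal R^*h(U_t)]=\sum_{n\ge0}E[\xi_{t+n}h(U_t)].\tag{16}$$
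Define the closed subspace
$$\mathcal T=\{h\in\mathcal D:A_g\dot\Sigma_h=0\}=\{h\in\mathcal D:E[\mathbb MZ_h]=0\}.$$

**Regularity.** Let $\mathsf P_T$ be local with score $h$. Le Cam's third lemma gives $Z_T\Rightarrow Z+\dot\Sigma_h$ under $\mathsf P_T$. By (11), $Z_T-E_{\mathsf P_T}Z_T$ is bounded in $L^2(\mathsf P_T)$. Tightness then bounds the means, so $Z_T$ is uniformly integrable and
$$\sqrt T(\Sigma(\mathsf P_T)-\Sigma)=E_{\mathsf P_T}Z_T\to\dot\Sigma_h.$$
By Lemma 2, $g(\Sigma(\mathsf P_T))=0$, and $\theta(\Sigma(\mathsf P_T))$ is the true coefficient under $\mathsf P_T$. Differentiating gives $h\in\mathcal T$ and
$$\sqrt T(\beta(\mathsf P_T)-\beta)\to E[\mathbb GZ_h]=E[\mathbb G^\circ Z_h].\tag{17}$$
The joint convergence in A.4 and Le Cam's third lemma also give $\sqrt T(\widetilde\beta-\beta)\Rightarrow\mathbb G^\circ+E[\mathbb G^\circ Z_h]$ under $\mathsf P_T$. Subtracting (17) proves regularity, and also equality in (b).

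**Lower bounds.** By Lemma 3 below, every $h\in\mathcal T$ is the score of a local sequence. These sequences form an asymptotically normal family indexed by the Hilbert space $\mathcal T$. The parameter has the continuous linear derivative (17).

For such a family, Theorems 3.11.2 and 3.11.5 of van der Vaart and Wellner (1996) give the convolution and minimax statements. They require a tight centered Gaussian element such that each continuous linear functional $\lambda$ of it has variance equal to the squared norm of $h\mapsto E[\lambda(\mathbb G^\circ)Z_h]$ on $\mathcal T$.

The variable $\lambda(\mathbb G^\circ)$ belongs to the closed Gaussian space $\{Z_h:h\in\mathcal D\}$ and is uncorrelated with $\mathbb M$. It therefore equals $Z_{h_\lambda}$ for some $h_\lambda\in\mathcal T$. The squared norm in question is $\|h_\lambda\|_2^2=\mathrm{Var}\,\lambda(\mathbb G^\circ)$, so $\mathbb G^\circ$ is the required element. ∎

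#### A.5.1 Auxiliary lemma for the proof of Theorem 5

**Lemma 3.** *Under Assumptions 1–4, every $h\in\mathcal T$ is the score of a local sequence in $\mathcal P$.*

*Proof.* We tilt the transition law by $h$, which preserves the model to first order. We then restore the restrictions exactly by changing each observation with probability $o(1/T)$. Fix $\nu'\in(4,\nu)$, put $\delta=T^{-1/2}$ and $M_T=T^{1/\nu'}$, and let $T$ be large.

**Step 1: Target parameters.** Let $\dot\theta$ be the derivative of $\theta(\cdot)$ in direction $\dot\Sigma_h$. By (16), the first block of $A_g\dot\Sigma_h=0$ reads
$$\sum_{n\ge0}E[h(U_t)\,u_{t+n}\otimes z_{t+n}]=\dot\theta\,E[x_t\otimes z_t].$$
The terms with $n\ge1$ vanish by exogeneity. By (4) and density, $E[(h(U_t)u_t-\dot\theta x_t)\exp(\mathrm i\langle v,\mathcal X_t\rangle)]=0$ for all $v$. Uniqueness of Fourier transforms of finite signed measures yields
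$$E[h(U_t)u_t\mid\mathcal X_t]=\dot\theta x_t.\tag{18}$$

Put $\Sigma_T=\Sigma+\delta\dot\Sigma_h$, so that $\|g(\Sigma_T)\|_W=\mathcal O(T^{-1})$. Define
$$\Pi_{S,T}=\Pi_S(\Sigma_T),\qquad\Pi_{R,T}=\Pi_R(\Sigma_T),\qquad\theta_T=\theta(\Sigma_T)\Pi_{R,T}.$$
By construction, $\mathrm{Im}(\Pi_{R,T})\subseteq\mathrm{Im}(\Pi_{S,T})$. The last two blocks of $g$ give, in $W$-norm,
$$(I-\Pi_{S,T})\Gamma(\Sigma_T)\Pi_{R,T}=\mathcal O(T^{-1}),\qquad\theta_T=\theta+\delta\dot\theta+\mathcal O(T^{-1}).\tag{19}$$

**Step 2: The tilted chain.** Let $k(U_t)$ be $\delta h\,1\{|\delta h|\le1/\log T\}$ minus its conditional mean given the past. Then $k\in\mathcal D$, $|k|\le2/\log T$ and $\|k-\delta h\|_2=o(\delta)$. Since $h\in L^2$, we also have
$$\|k\|_q\lesssim T^{-1/q}\quad(q\ge2),\qquad\|k-\delta h\|_q\lesssim T^{-1/q}\log T\quad(1\le q\le2).\tag{20}$$

Define the transition operator $\check Q\phi=Q((1+k)\phi)$. A function $f$ with $Ef=1$ is an invariant signed density exactly when $f=(1+k)Q^*f$. This is equivalent to
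$$f-1=\mathcal R^*\big(k+kQ^*(f-1)\big).\tag{21}$$
For each $1<q<\infty$ and large $T$, the right side is a contraction in $L^q$. There is thus a unique solution, and $\|f-1\|_q\lesssim\|k\|_q\to0$. Furthermore, $|f|\le(1+k)Q^*|f|$, and both sides have the same mean. Hence $|f|$ is invariant too, and uniqueness gives $f\ge0$.

Let $\check V_t=(\check Y_t,\check x_t)$ be the resulting stationary process, and mark its moments by a check. For $1<q\le2$, Hölder's inequality gives $\|kQ^*(f-1)\|_q\lesssim\|k\|_{2q}^2\lesssim T^{-1/q}$. By (20) and (21),
$$\|f-1-\delta\mathcal R^*h\|_q\lesssim T^{-1/q}\log T.$$
Taking $1/q=1-2/\nu$ and using (16), we obtain
$$\|\check\Sigma-\Sigma_T\|_W\lesssim T^{-1+2/\nu}\log T.\tag{22}$$
Since $f$ is bounded in every $L^q$ with $q<\infty$, $\check E\|\check V_t\|_W^{\nu'}$ is bounded.

The tilted chain is geometrically mixing, uniformly in $T$. Indeed, on $L^2$ modulo constants, some power $Q^{n_0}$ has norm at most $1/4$. Since $\|\check Q-Q\|_{op}\to0$, the norm of $\check Q^{n_0}$ there is eventually at most $1/2$. By the Markov property, the mixing coefficient at lag $n$ is at most
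$$\sup_{0\le\chi\le1}\ \inf_{y\in\mathbb R}\check E|\check Q^n\chi-y|\lesssim\|f\|_2\,2^{-n/n_0}.$$

The tilted sample has likelihood ratio $f(U_1)\prod_{t=2}^T(1+k(U_t))$. Martingale orthogonality gives $\sum_tk(U_t)=\delta\sum_th(U_t)+o_P(1)$, and the ergodic theorem gives $\sum_tk(U_t)^2\to\|h\|_2^2$ in probability. Expanding the logarithm proves (9) for the tilted law.

**Step 3: Restoring exogeneity.** Put $\bar k=E[k\mid\mathcal X_t]$. Under the tilted law, the conditional mean of $\check Y_t-\theta_T\check x_t$ given $\check x_t$ and the past is $d_t=d(\check{\mathcal X}_t)$, where
$$d(\mathcal X_t)=\frac{E[ku_t\mid\mathcal X_t]}{1+\bar k}-(\theta_T-\theta)x_t.$$
In particular, $d$ is bounded in $L^\nu$. By (18),
$$(1+\bar k)d=E[(k-\delta h)u_t\mid\mathcal X_t]-(\theta_T-\theta-\delta\dot\theta)x_t-\bar k(\theta_T-\theta)x_t.$$

Choose $q\in(1,4/3]$ with $1-1/q<1/\nu'-1/\nu$. By (19), (20) and Hölder's inequality, the first term has $L^q$ norm $\mathcal O(T^{-1/q+1/\nu}\log T)$, and the other two have norm $\mathcal O(T^{-1})$. The bounds on $f$ now give
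$$\check E\|d_t\|_W=o(M_T/T),\qquad\check E\|d_t\|_W^{\nu'}=\mathcal O(1).$$

Let $\eta_t=\min(1,\|d_t\|_W/M_T)$. Using independent uniform variables, replace $\check Y_t$ by $\check Y_t-d_t/\eta_t$ with probability $\eta_t$. The error now has conditional mean exactly zero, and the regressors are unchanged. The probability of a change is $\check E\eta_t=o(1/T)$. The $\nu'$-th moment of the change is at most
$$M_T^{\nu'-1}\check E\|d_t\|_W+\check E\|d_t\|_W^{\nu'}=\mathcal O(1).$$

**Step 4: Restoring the factor structure.** Put
$$\Delta=(I-\Pi_{S,T})\check\Gamma\,\Pi_{R,T},\qquad\eta=T^{-1+2/\nu-2/\nu'}\log T=o(1/T).$$
By (19) and (22), $\|\Delta\|_W\lesssim\eta M_T^2$.

Let $(o_l)$ be an orthonormal basis of the part of $\mathrm{Im}(\Pi_{R,T})$ orthogonal to the intercept coordinate. Its size is fixed, and $\|o_l\|_W\le\|\Pi_{R,T}\|_W=\mathcal O(1)$. With independent uniform signs $\mathsf s_{lt}$, define
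$$x_t^\circ=\check E\check x_t+\sum_l\mathsf s_{lt}\Big(M_To_l-\frac{1-\eta}{\eta M_T}\Delta o_l\Big).$$
This vector has first entry one, has the same mean as $\check x_t$, and satisfies $\|x_t^\circ\|_W\lesssim M_T$. Since $\Pi_{S,T}\Delta=0$ and $\Delta$ annihilates the intercept coordinate,
$$(I-\Pi_{S,T})\mathrm{Cov}(x_t^\circ)\Pi_{R,T}=-\frac{1-\eta}{\eta}\Delta.$$

Independently at each date, replace the observation from Step 3 by $(\theta_Tx_t^\circ,x_t^\circ)$ with probability $\eta$. Neither replacement feeds back into the tilted chain. Let $\mathsf P_T$ be the law of the resulting stationary process. Its regressor covariance is $\Gamma_T=(1-\eta)\check\Gamma+\eta\,\mathrm{Cov}(x_t^\circ)$, so
$$(I-\Pi_{S,T})\Gamma_T\Pi_{R,T}=0,\qquad\theta_T=\theta_T\Pi_{R,T}.\tag{23}$$

**Step 5: Verification.** Condition on the past of the tilted chain, all past auxiliary draws, $\check x_t$, and the draws of Step 4 at date $t$. These determine the observed past and the current regressor, and given them the error has mean zero. Hence Assumption 1 holds with coefficient $\theta_T$.

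Each observation is a fixed function of $\check U_t$ and i.i.d. auxiliary draws, so the uniform mixing bound persists. The $\nu'$-th moments remain bounded because $\eta M_T^{\nu'}\to0$. Thus Assumption 3 holds uniformly in $T$.

With probability tending to one, no observation in the sample is changed. The laws of the observed and tilted samples are therefore at total variation distance $o(1)$, and (9) persists. Together with the moment bounds and (22), this also gives $\Sigma(\mathsf P_T)\to\Sigma$.

It remains to check Assumption 2 and the ranks. By (23), $\mathrm{Cov}(x_t,Y_t)=\Gamma_T\theta_T^*$ has range in $\mathrm{Im}(\Pi_{S,T})$. If $m_0=1$, each $S_j(\mathsf P_T)$ is thus contained in the corresponding block of $\mathrm{Im}(\Pi_{S,T})$. In the other case of Assumption 4(b), $\Pi_{R,T}=\Pi_{S,T}$, and the same inclusion follows from (3) and (23) by induction on $m$.

Rank is lower semicontinuous, so $\dim S_j(\mathsf P_T)\ge K_j$ for large $T$, and the inclusions are equalities. By (23), $R_j(\mathsf P_T)$ contains the corresponding block of $\mathrm{Im}(\Pi_{R,T})$. Lower semicontinuity of $\mathrm{rank}(\Lambda_j)$ gives equality here as well. Now (23) yields Assumptions 2(a) and 2(b), and 2(c) holds by continuity. Hence $\mathsf P_T\in\mathcal P$. ∎

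### A.6 Proof of Proposition 1

We omit the index $j$ and write $\Gamma$ for $\Gamma_{11}$. By Lemma 1(c), $\Pi_R=\Pi_S$. Let $\lambda_l$ be the eigenvalue of $D$ at $\psi_l$, and let $y_t$ have entries $\langle Y_t-EY_t,C^*\psi_l\rangle/\lambda_l$. Then $E[y_tF_t']=I_K$. By (10), $\widehat P$ has influence function $\varepsilon_t\otimes(y_t'\Psi)$ plus its adjoint.

Let $\widehat\Gamma_{uX}$ be the sample covariance of the error and the regressor. We have $\widehat\beta=(\beta\widehat\Gamma+\widehat\Gamma_{uX})(\widehat P\widehat\Gamma\widehat P)^+$. Both $\beta(I-\widehat P)$ and $(I-\widehat P)\widehat\Gamma\widehat P$ are $\mathcal O_P(T^{-1/2})$, so
$$\widehat\beta-\beta=\beta(\widehat P-P)+\widehat\Gamma_{uX}(P\Gamma P)^++\mathcal O_P(T^{-1}).\tag{24}$$

Put $B=(\beta\psi_1,\dots,\beta\psi_K)'$ and $\Sigma_F=\mathrm{Var}(F_t)$. The curve $\widehat\beta\phi_k$ and the restrictions $(\langle\phi_k,(I-\widehat P)\widehat\Gamma\widehat P\psi_l\rangle)_{l\le K}$ have the respective influence functions
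$$\varepsilon_{kt}\,B(r)'y_t\qquad\text{and}\qquad\varepsilon_{kt}\big(F_t+(\kappa_kI-\Sigma_F)y_t\big).\tag{25}$$

**Part (a).** By independence, the covariance of the two terms in (25) is
$$\kappa_kB(r)'\big(I+E[y_ty_t'](\kappa_kI-\Sigma_F)\big).$$
The entries of $B$ are linearly independent, and $E[y_ty_t']$ is nonsingular. This covariance can therefore vanish identically for at most one positive value of $\kappa_k$. Hence $E[\mathbb G\mid\mathbb M]\ne0$.

**Part (b).** Here $y_t=F_t+\upsilon_t$, where $\upsilon_t=\langle u_t,e\rangle/\beta_0$ has variance $\varsigma^2$ and is uncorrelated with $F_t$. The variables $y_t$ and $\kappa_kF_t+(\kappa_k-1)\upsilon_t$ have covariance $\kappa_k-(1-\kappa_k)\varsigma^2$, and their covariance matrix has determinant $\varsigma^2$. Projecting out this single restriction divides $\mathrm{Var}\langle e,\mathbb G\phi_k\rangle$ by
$$1+\big(\kappa_k-(1-\kappa_k)\varsigma^2\big)^2/\varsigma^2.$$
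Conditioning on all of $\mathbb M$ reduces the variance at least as much.

**Part (c).** By (24) and (25), $\mathbb G\psi_1$ has influence function $F_tu_t$, each $\mathbb G\phi_k$ is a multiple of $e$, and
$$E\|\mathbb G\|_{\mathcal S}^2=E[F_t^2\|u_t\|^2]+\beta_0^2(1+\varsigma^2)\sum_k\kappa_k.$$
This gives the first limit. For $\mathbb G^\circ$, the first term can only decrease, and the $k$-th summand is divided by at least the factor in (b). That factor diverges as $\varsigma\to0$, so dominated convergence gives the second limit. ∎
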